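# MINIMAX REGRESSION OVER PLANAR DOMAINS WITH ARBITRARY BOUNDARIES AND FINITELY MANY HOLES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study regression over an arbitrary bounded planar domain with $h$ holes. The design is any fixed set of $n$ points, the errors are Gaussian with variance $\sigma^2$, and the loss is mean squared error at the design points. The derivatives of order $\upsilon\ge2$ of the regression function are bounded in $L^p$ over the domain, $2\le p\le\infty$. Let $K$ be the largest number of disjointly supported functions that share this smoothness budget equally and each reach the noise level. We prove that the minimax risk lies between $\sigma^2K/(7n)$ and $C\sigma^2\{K(K+h)\}^{1/2}/n$, where $C$ depends on $\upsilon$ alone. Thus $K$ determines the risk up to a constant whenever $h\le K$, and in particular on every simply connected domain. In that case piecewise polynomials are minimax up to a constant. For the thin-plate energy over a polygon, so is a bivariate penalized spline with $O(K)$ knots on any sufficiently fine quasi-uniform triangulation. For that energy we also show that the dependence on $h$ is sharp, and that without the restriction to knots a finely triangulated penalized spline can miss the minimax risk by a factor of order $n^{1/3}$ for every nonrandom penalty parameter.

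*Key words and phrases:* Complex domain, conformal map, knot selection, minimax risk, penalized spline, triangulation.

## 1. Introduction

Spatial data are often collected over regions with peninsulas, channels and islands, where a smoother should not borrow strength across the boundary. Methods built for this purpose include those of Ramsay (2002), Wood, Bravington, and Hedley (2008), and Sangalli, Ramsay, and Ramsay (2013). Lai and Wang (2013) studied bivariate penalized splines over triangulations (BPSOT), with the roughness measured over the domain only. They showed that these estimators attain the rate of Stone (1982), and recommended them for complex boundaries, holes and sparse data.

Their theory concerns one fixed polygon, a quasi-uniform triangulation, and a design that fills the triangles evenly. The same fixed-domain viewpoint is taken by Huang and Su (2021), and by Pyeon, Lim, and Jeong (2026), who obtain adaptive rates and an oracle bound over shape-regular triangulations. As $n$ grows, the bandwidth eventually falls below every feature of a fixed polygon, and the geometry disappears into the constants. These results therefore do not say how well a surface can be estimated when the boundary is complicated at the resolution of the data, or whether splines are then the right tool.

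Some general answers are available. For a quadratic roughness measure the minimax risk can be expressed through eigenvalues (Pinsker (1980)); see Bach (2026) for the associated low-rank smoother. For a general convex class it can be expressed through local entropy (Neykov (2023)). Neither description says whether a local method can be optimal. Birman and Solomyak (1967) bounded the error of piecewise polynomials for an arbitrary measure on a cube, but their bound is not sharp for each measure. Geometric estimates for first-order energies are known on trees (Evans, Harris, and Lang (2001)) and on domains with rough boundaries (Netrusov and Safarov (2005)). Disjointly supported test functions are used for such energies by Grigor'yan, Netrusov, and Yau (2004) and Lee, Oveis Gharan, and Trevisan (2014). Bertin and Klutchnikoff (2026) relate pointwise density estimation to the local geometry of the support.

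Here we treat every order $\upsilon\ge2$, every finitely connected bounded planar domain and every design, with constants that depend on neither the domain nor the design. The classical lower bound hides as many disjoint bumps in the noise as the smoothness class permits. We show that, unless holes outnumber bumps, this bound is always of the right order and splines attain it. The number of corners, the width of channels and the clustering of the data matter only through the number of bumps. For the thin-plate energy, we also find the exact worst-case effect of additional holes. To our knowledge these results are new even for simply connected polygons.

The main obstacle is that conformal maps do not preserve energies of order two or higher, and that multiplying by a cut-off can increase such an energy by an arbitrarily large factor. We show that a function can nevertheless be cut along a conformal crosscut at a universal cost. The construction uses chains of polynomials as in Jones (1981). It is related to the partitions of unity of Koskela and Zhang (2016) and Nandi, Rajala, and Schultz (2019), who proved density theorems on simply connected domains.

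Section 2 defines the bump number and the estimators. Section 3.1 gives the minimax bounds, and Section 3.2 treats the spline estimators. Section 4 contains two examples that establish the sharpness statements, and Section 5 lists some limitations. The remaining proofs are in Sections S1–S4, after the references.

## 2. Domains, Bump Numbers and Spline Estimators

Let $\mathbf X_1,\dots,\mathbf X_n$ be fixed, not necessarily distinct, points of a domain $\Omega\subset\mathbb R^2$. We observe
$$Y_i=m(\mathbf X_i)+\sigma\epsilon_i,\qquad i=1,\dots,n.$$
Write $\|u\|_A^2=\sum_{\mathbf X_i\in A}u(\mathbf X_i)^2$ and $\|u\|=\|u\|_\Omega$.

### 2.1. Smoothness classes

Let $|D^ju|^2=\sum_{a+b=j}\binom ja(D_{x_1}^aD_{x_2}^bu)^2$, and put
$$|u|_U=\|D^\upsilon u\|_{L^p(U)},\qquad |u|=|u|_\Omega .$$
Let $W$ be the space of continuous functions in $W^{\upsilon,p}_{\rm loc}(\Omega)$ with $|u|<\infty$, and let $\mathcal F=\{u\in W:|u|\le L\}$. For $p=2$, $|u|^2$ is the energy $\mathcal E_\upsilon(u)$ of Lai and Wang (2013). For $p=\infty$, $W$ is their smoothness class on a polygon. The maximal risk and the minimax risk are
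$$R(\hat m)=\sup_{m\in\mathcal F}n^{-1}E\|\hat m-m\|^2,\qquad R^*=\inf_{\hat m}R(\hat m).$$

### 2.2. The bump number

Call two functions *disjoint* if their product vanishes identically. The *bump number* $K$ is the largest $k$ for which there are pairwise disjoint $g_1,\dots,g_k\in W$ with
$$\|g_j\|\ge\sigma,\qquad |g_j|\le Lk^{-1/p},\qquad j=1,\dots,k. \tag{2.1}$$
Constant functions show that $K\ge1$, and clearly $K\le n$. The functions need not vanish on $\partial\Omega$, so a bump may fill a bay or a stretch of a channel.

### 2.3. Spline estimators

Let $\mathbf P_{\upsilon-1}$ be the space of polynomials of degree less than $\upsilon$, with dimension $\kappa=\upsilon(\upsilon+1)/2$. For a finite partition $\mathcal A$ of $\Omega$, let $\mathbf P(\mathcal A)$ consist of the functions that agree with such a polynomial on each cell. Let $\hat m_{\mathcal A}$ be the least squares fit from $\mathbf P(\mathcal A)$.

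For a triangulation $\triangle$ of a polygon, let $S_d^r(\triangle)$ be the space of $C^r$ splines of degree $d$, and let $|\triangle|$ be the length of the longest edge. The BPSOT estimator $\hat m_\lambda$ minimizes
$$\sum_{i=1}^n\{Y_i-s(\mathbf X_i)\}^2+\lambda\mathcal E_2(s) \tag{2.2}$$
over $S_d^r(\triangle)$. Now let $\Xi\subset\Omega$ be a finite set of *knots*, not all collinear. The splines that have least energy among those with the same values on $\Xi$ form a subspace of dimension at most $\#\Xi$. We write $\hat m_{\lambda,\Xi}$ for the minimizer of (2.2) over this subspace. For all these estimators the fitted values at the design points are unique.

## 3. Theoretical Results

Throughout, $c$ and $C$ denote positive constants that depend only on $\upsilon$, and $a\asymp b$ means $ca\le b\le Ca$.

### 3.1. Minimax risk

We use the following conditions.

(A1) $\Omega$ is bounded, open and connected, and its complement has $h<\infty$ bounded components.

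(A2) $\upsilon\ge2$ is an integer, $2\le p\le\infty$, and $L,\sigma>0$.

(A3) The $\epsilon_i$ are independent standard normal variables.

**Remark 1.** No regularity is required of the boundary, and nothing is required of the design. Random designs are covered conditionally on the design points.

The upper bounds come from two deterministic statements.

**Proposition 1.** *Under* (A1) *and* (A2), *there is a partition $\mathcal A$ of $\Omega$ into at most $C(K+h)$ cells such that*
$$\sup_{u\in\mathcal F}\ \min_{s\in\mathbf P(\mathcal A)}\|u-s\|^2\le C\sigma^2(K+h).$$

**Proposition 2.** *Under* (A1) *and* (A2), *there is a set $\Xi\subset\Omega$ of at most $C\sqrt{K(K+h)}$ points, not all collinear, such that every $u\in W$ vanishing on $\Xi$ satisfies*
$$\|u\|^2\le C\sigma^2K\,|u|^2/L^2.$$

**Theorem 1.** *Under* (A1)–(A3), *for every $n\ge1$,*
$$\frac{\sigma^2K}{7n}\le R^*\le C\,\frac{\sigma^2\sqrt{K(K+h)}}{n}.$$
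*In particular, $R^*\asymp\sigma^2K/n$ if $h\le K$, which includes every simply connected domain.*

**Remark 2.** On a fixed polygon with an evenly spread design, bumps placed on a grid give $K$ of order $n^{1/(\upsilon+1)}$, which is the familiar route to Stone's rate $n^{-\upsilon/(\upsilon+1)}$. The content of Theorem 1 is that, when $h\le K$, no other obstruction to estimation exists, whatever the boundary and the design.

### 3.2. Optimality of spline estimators

Statements about triangulations require one more condition.

(A4) $\Omega$ is bounded by disjoint simple closed polygons, $\upsilon=p=2$, $r\ge1$ and $d\ge3r+2$. The triangulation is $\beta$-quasi-uniform for a fixed $\beta$: every triangle has inradius at least $|\triangle|/\beta$.

**Theorem 2.** *Assume* (A1)–(A3), *and take $\mathcal A$ and $\Xi$ from Propositions 1 and 2.*

(a) *$R(\hat m_{\mathcal A})\le C\sigma^2(K+h)/n$.*

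(b) *If* (A4) *holds and $|\triangle|$ is below a threshold depending on $\Omega,\Xi,\beta,d,r$, then for every $0\le\lambda\le\sigma^2K/L^2$,*
$$R(\hat m_{\lambda,\Xi})\le C\sigma^2\sqrt{K(K+h)}/n.$$

*If $h\le K$, both bounds are at most $CR^*$.*

The propositions also have a consequence for noise-free data. Let $d_k=\inf_V\sup_{u\in\mathcal F}\min_{v\in V}\|u-v\|$ be the Kolmogorov width, the infimum being over spaces $V$ of dimension at most $k$.

**Corollary 1.** *Assume* (A1) *and* (A2), *$k\ge1$ and $d_k>0$. There is a partition into at most $C(k+h)$ cells whose piecewise polynomials approximate every $u\in\mathcal F$ within $Cd_k$. There is also a set of at most $C\sqrt{k(k+h)}$ points such that $\|u-u'\|\le Cd_k$ whenever $u,u'\in\mathcal F$ agree on it.*

**Remark 3.** On simply connected domains this is a bivariate counterpart, up to constants, of the optimality of univariate splines (Melkman and Micchelli (1978)). It is special to these classes. In a general reproducing kernel Hilbert space, $O(k)$ function values guarantee only a squared error of order $k^{-1}\sum_{j\ge k}d_j^2$ (Dolbeault, Krieg, and Ullrich (2023)).

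The terms involving $h$ cannot be improved.

**Theorem 3.** *Let $\upsilon=p=2$ and $\sigma=1$, and assume* (A3). *For all integers $q\ge1$ and $l\ge2$, there are a polygon with $h=ql^2$ holes, a design with $n\asymp h$, and $L>0$ such that*
$$K\le2q,\qquad R^*\ge\frac{ql}{7n}\ge\frac{\sqrt{K(K+h)}}{14n}.$$
*Moreover, $R(\hat m_{\mathcal A})\ge1$ for every nonrandom partition $\mathcal A$.*

The restriction to knots in Theorem 2(b) is also needed.

**Theorem 4.** *Let $\upsilon=p=2$ and $\sigma=1$, and assume* (A3). *For each $n\ge6$ there are a simply connected polygon, a design and $L>0$ such that $R^*\le C/n$, while*
$$\inf_{\lambda\ge0}R(\hat m_\lambda)\ge c\,n^{-2/3}$$
*for every sufficiently fine triangulation satisfying* (A4).

**Remark 4.** Lai and Wang (2013) observed that the number of triangles matters little once it is large enough. Theorem 4 shows that this cannot hold uniformly over domains. A single penalty parameter may be unable to suppress many boundary features while keeping a few others.

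## 4. Examples

We use two elementary facts. First, suppose that $f_1,\dots,f_k$ are orthogonal on the design, that $\|f_j\|=\sigma$, and that every sum $\sum\pm f_j$ lies in $\mathcal F$. Under independent uniform signs, any estimator gets each sign wrong with probability at least $\Phi(-1)>1/7$. Hence
$$R^*\ge\sigma^2k/(7n). \tag{4.1}$$
This is the usual hypercube bound (Assouad (1983)).

Second, assume (A4), and fix a finite noncollinear subset of $\Omega$. Let $J(\theta)$ and $J_\triangle(\theta)$ be the least energies of functions in $W$ and in $S_d^r(\triangle)$, respectively, with values $\theta$ on that set. For small $|\triangle|$,
$$J\le J_\triangle\le2J. \tag{4.2}$$
Indeed $W=H^2(\Omega)$, and as $|\triangle|\to0$ the splines approximate each element of this space in $H^2$, hence also uniformly (Lai and Schumaker (1998), with the density of smooth functions). Approximate the least-energy cardinal interpolants, and correct their values by inverting a matrix close to the identity. This gives $J_\triangle\to J$. The two quadratic forms have the same null space, the values of affine functions, so (4.2) follows.

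**Example 1 (a perforated sheet; proof of Theorem 3).** Draw $l$ lines across a square, so that each pair crosses inside it, no three are concurrent, and none passes through a corner. Arrange $q$ copies of this square along a diagonal, with consecutive copies sharing one corner. The *vertices* are the crossings, the ends of the lines and the shared corners. They divide the lines into $ql^2$ edges.

Remove a thin closed rhombus along each edge, with the edge as its long diagonal. What remains of each open cell of the arrangement is a polygon, which we call a *plate*. Add an open square of side $\varepsilon$ centered at each vertex. For small $\varepsilon$ this produces a polygon $\Omega_\varepsilon$ with $ql^2$ holes. Put three noncollinear design points in each plate, so that $n\asymp ql^2$.

Let $M$ be the space of functions that are affine on each plate and whose pieces agree at the vertices. These are the continuous piecewise affine functions on the arrangement. Folding along the lines shows that $\dim M\ge ql$, and $\|\cdot\|$ is a norm on $M$.

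Fix a smooth $\eta$ that equals 1 on $(-\infty,1/2]$ and 0 on $[1,\infty)$. Near each vertex $z$, replace $f\in M$ by
$$f_\varepsilon(x)=f(z)+\eta\big(\log|x-z|/\log\varepsilon\big)\{f(x)-f(z)\}.$$
For small $\varepsilon$, $f_\varepsilon\in W$ agrees with $f$ on the design. Its second derivatives are $O(\|f\|/\{|x-z|\log(1/\varepsilon)\})$ on the annuli $\varepsilon<|x-z|<\sqrt\varepsilon$ and vanish elsewhere. Thus $|f_\varepsilon|=o(1)\|f\|$ as $\varepsilon\to0$. For any $L>0$ and small enough $\varepsilon$, (4.1) gives $R^*\ge ql/(7n)$.

We next show that $K\le2q$ if $L$ is small, uniformly in $\varepsilon$. Otherwise there are $2q+1$ disjoint functions of norm one whose energies tend to zero. The plates are fixed Lipschitz domains. By the Poincaré and Sobolev inequalities, a subsequence converges uniformly on the closed plates to $2q+1$ disjoint nonzero elements of $M$. Say that a cell *carries* a function if the function is not identically zero there. No cell carries two of the limits, and three of them are nonzero in the same square.

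Each of these three is carried by some but not all cells of that square, so its gradient jumps across some edge. At a crossing the four jumps sum to zero, so the jumps across the two collinear edges agree. Each function therefore has a crease along an entire line. An edge borders only two cells, so the three functions cannot all have a crease on the same line. Choose two of them, $f_1$ and $f_2$, with creases on different lines, and consider the four cells at the crossing.

Each $f_i$ is carried by one of these cells. It is then carried by an adjacent one too, since an affine function vanishing on two nonparallel edges is zero. So $f_1$ and $f_2$ occupy opposite sides of one of the two lines. Each then vanishes on both sides of an edge of the other line, and so has no crease on that line. This contradiction proves $K\le2q$. It follows that $\sqrt{K(K+h)}\le2ql$.

For the last assertion, choose the design generically. Any four design points meet at least two plates, and some $f\in M$ has different affine pieces on two of those plates. Coplanarity of the four points on the graph of $f$ is a polynomial condition on their positions. It does not hold identically, for then moving one point at a time would show that all the pieces coincide. So for a generic design, no three points are collinear and no four admit an affine fit to every $f\in M$.

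There are finitely many partitions of the design. Hence there is $c_0>0$ such that, whenever a cell of $\mathcal A$ contains four design points, some $f\in M$ of norm one is at distance at least $c_0$ from $\mathbf P(\mathcal A)$. For small $\varepsilon$ we have $\sqrt n f_\varepsilon/c_0\in\mathcal F$, and the bias gives $R(\hat m_{\mathcal A})\ge1$. If no cell contains four design points, then $\hat m_{\mathcal A}$ interpolates and its risk equals 1. ∎

**Example 2 (a comb; proof of Theorem 4).** Let $\mathbf X_i=(a_i,b_i)$, where $a_i=(i-1/2)/n$ and $b_i$ alternates between $1$ and $3/2$. Choose an index $i_0$ whose leverage in the affine least squares fit is at most $3/n\le1/2$. Put $w=1/(2n)$, $w_{i_0}=n^{-1/3}w$, and $w_i=w$ otherwise. Let $\Omega$ consist of the base $(0,1)\times(-1,0)$ and the teeth $(a_i-w_i/2,a_i+w_i/2)\times[0,2)$. Take $L^2=w$.

For values $\theta$ on the design, we claim that
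$$J(\theta)\asymp\min_{P\in\mathbf P_1}\sum_iw_i\{\theta_i-P(\mathbf X_i)\}^2. \tag{4.3}$$
For the upper bound, add $\{\theta_i-P(\mathbf X_i)\}(x_2/b_i)^2$ to $P$ on tooth $i$.

For the lower bound, let $u$ interpolate $\theta$, and choose $P$ so that $v=u-P$ is bounded by $C|u|$ on the base. Let $T_i$ be tooth $i$ continued down through the base. Integrating $D_{x_2}^2v$ along vertical lines bounds the integral of $v^2$ over the horizontal section of $T_i$ through $\mathbf X_i$ by $C|u|_{T_i}^2+Cw_i|u|^2$. The mean of $v$ over that section differs from $v(\mathbf X_i)$ by at most $Cw_i|u|_{T_i}$, by the Sobolev inequality on a square of side $w_i$. Thus $w_iv(\mathbf X_i)^2\le C|u|^2_{T_i}+Cw_i|u|^2$. Summing over $i$ proves (4.3).

The right side of (4.3) is $\operatorname{diag}(w_i)$ minus a nonnegative form of rank three. By interlacing and (4.2), the eigenvalues of both $J$ and $J_\triangle$ satisfy
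$$\mu_1=\mu_2=\mu_3=0,\qquad\mu_4\asymp n^{-1/3}w,\qquad\mu_5,\dots,\mu_n\asymp w.$$
For the upper bound on $\mu_4$, test with the residual of the $i_0$th unit vector from the affine fit.

Projection onto the first four eigenvectors of $J$ gives $nR^*\le4+L^2/\mu_5\le C$. The estimator $\hat m_\lambda$ multiplies the $j$th eigencomponent of $J_\triangle$ by $(1+\lambda\mu_j)^{-1}$. If $\lambda w\le n^{1/3}$, its total variance is at least $(n-4)(1+C\lambda w)^{-2}\ge cn^{1/3}$. Otherwise $\lambda\mu_4\ge c$, and its squared bias along the fourth eigenvector reaches $cL^2/\mu_4\ge cn^{1/3}$ within $\mathcal F$. ∎

## 5. Discussion

When holes do not outnumber bumps, local polynomial fitting loses only a constant factor, however intricate the boundary. With many holes the problem can become nonlocal. In Example 1, information travels along the perforations, and $K$ alone no longer determines the risk.

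Our results have limitations. The loss is measured at the design points, and $p<2$ is not covered. The constants are not optimized. We prove that good partitions and knots exist, but give no efficient algorithm for finding them. The mesh size required in Theorem 2(b) depends on the polygon and the knots, although the risk bound does not. Sharpness in $h$ is proved only for the thin-plate energy.

# Supplement: Proofs

## S1. Cutting a Function along a Conformal Crosscut

A conformal map is an injective holomorphic map. We write $\mathbb D(y,\rho)$ for a Euclidean disc and $\mathbb D$ for the unit disc. In this section constants may also depend on sets described as fixed, but never on the conformal map or on $p$.

If $O'\subset O''$ are discs with radii comparable to $\delta$, then
$$\|D^jP\|_{L^p(O'')}\le C\delta^{-j}\|P\|_{L^p(O')},\qquad P\in\mathbf P_{\upsilon-1}. \tag{S.1}$$

**Lemma 1.** *Fix a bounded domain $G$, a point $z_0\in G$ and a compact set $E\subset G$. Let $\phi$ be conformal on $G$, and put $y=\phi(z_0)$ and $\delta=|\phi'(z_0)|$.*

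(a) *We have $\phi(E)\subset\mathbb D(y,C\delta)$, $|\phi'|\asymp\delta$ on $E$, and $|D^j\phi^{-1}|\le C\delta^{-j}$ on $\phi(E)$ for $1\le j\le\upsilon$. The image of a disc of radius $\rho$ in $E$ contains a disc of radius $c\rho\delta$.*

(b) *There are $\kappa$ points in $\phi(G)$, unisolvent for $\mathbf P_{\upsilon-1}$, such that the polynomial $P$ interpolating $u$ at them satisfies*
$$\|D^j(u-P)\|_{L^p(\phi(E))}\le C\delta^{\upsilon-j}|u|_{\phi(G)},\qquad0\le j\le\upsilon .$$

*Proof.* Normalize so that $y=0$ and $\phi'(z_0)=1$. Such maps form a compact family, and (a) follows from Koebe's theorems (Pommerenke (1992, Chapter 1)).

For (b), enlarge $E$ so that it is connected and contains $z_0$. Cover $\phi(E)$ by boundedly many discs of radius $c$, centered in $\phi(E)$, whose doubles lie in $\phi(G)$. Include one centered at $y$. On each doubled disc, the Poincaré inequality provides a polynomial with the required error. If two of the smaller discs meet, their doubles share a disc of radius $c$, so (S.1) compares their polynomials. By connectedness one polynomial serves for all the discs. Since $W^{\upsilon,p}$ embeds in the continuous functions, we may replace it by the interpolant at a fixed unisolvent pattern in $\mathbb D(y,c)$. ∎

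The next lemma gives a step function whose Euclidean derivatives are controlled up to the boundary.

**Lemma 2.** *Let $G$ be a fixed rectangle, disc or half-disc, with $\phi,y,\delta$ as in Lemma 1. Let $E_0,E_1\subset G$ be at distance at least a fixed $\gamma>0$. There is a smooth $\chi:\phi(G)\to[0,1]$, equal to 0 on $\phi(E_0)$ and 1 on $\phi(E_1)$, such that*
$$|D^j\chi|\le C\delta^{-j}1_{\mathbb D(y,C\delta)},\qquad1\le j\le\upsilon .$$

*Proof.* A fixed conformal map, which is a homeomorphism of the closures, reduces the claim to a rectangle. Normalize as before. Fix two disjoint closed discs $B_1,B_2\subset G$. By compactness their images lie in $\mathbb D(0,C)$ and are at least $c$ apart.

Let $O$ be a disc of radius $\rho$ or the set $\{|\zeta|>1/\rho\}$. We claim that, for a small constant $\rho$, every component of $\phi^{-1}(O)$ has diameter less than $\gamma$.

A logarithmic cut-off gives a Lipschitz function $v$ that equals 1 on $O$, vanishes on one of the sets $\phi(B_i)$, and has Dirichlet integral at most $C/\log(1/\rho)$. The same bound holds for $v\circ\phi$ on $G$. Suppose a component has diameter at least $\gamma$. Its projection on one axis, say the horizontal one, then has length at least $\gamma/2$. By Fubini's theorem and the Cauchy–Schwarz inequality, for small $\rho$ there is a vertical segment across $G$ that meets the component and on which $v\circ\phi$ oscillates by less than $1/2$. There is likewise a horizontal segment across $G$ that meets $B_i$ and has the same property. The two segments intersect, which is impossible. This proves the claim.

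Take a fixed finite smooth partition of unity $\{\eta_O\}$ on the plane, subordinate to sets $O$ of these two kinds. Let $V_O$ be the union of those components of $O\cap\phi(G)$ that meet $\phi(E_1)$, and set
$$\chi=\sum_O\eta_O1_{V_O}.$$
Each indicator is locally constant on $O\cap\phi(G)$. So $\chi$ is smooth, and its derivatives are bounded by those of the $\eta_O$, which vanish outside a fixed disc. Clearly $\chi=1$ on $\phi(E_1)$. By the claim, no $V_O$ meets $\phi(E_0)$. ∎

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\Lambda$ be either $(0,\pi)$ or $\mathbb T$. We regard $(0,1)\times\Lambda$ as a rectangle or, through the exponential map, as an annulus. Denote its first coordinate by $x$. Let $z_0=(1/2,\pi/2)$, and let $E_*$ be the closed disc of radius $1/4$ about $z_0$.

**Lemma 3 (cutting lemma).** *Let $\phi$ map $(0,1)\times\Lambda$ conformally onto $U$, and put $\delta=|\phi'(z_0)|$. For every $v$ with $|v|_U<\infty$, there is $g$ such that $g=v$ where $x<1/4$, $g=0$ where $x>3/4$, and*
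$$|g|_U\le Ce,\qquad e=|v|_U+\delta^{-\upsilon}\|v\|_{L^p(\phi(E_*))}.$$

*Proof.* By Lemma 1 and (S.1), every fixed compact set $E$ satisfies
$$\|D^iv\|_{L^p(\phi(E))}\le C\delta^{\upsilon-i}e,\qquad 0\le i\le\upsilon. \tag{S.2}$$
If $\Lambda=\mathbb T$, the set $[1/4,3/4]\times\Lambda$ is compact, and it suffices to multiply $v$ by a fixed smooth function of $x$.

Let $\Lambda=(0,\pi)$. Map a strip $\{\xi+i\eta:|\eta|<a\}$ conformally onto the rectangle, taking 0 to $z_0$, the real axis to the segment $x=1/2$, and the upper half to $x<1/2$. The preimages of $\{x<1/4\}$ and $\{x>3/4\}$ are bounded and stay away from the real axis. After rescaling the strip, they lie in
$$\{|\xi|<1/4,\ \eta>b\}\quad\text{and}\quad\{|\xi|<1/4,\ \eta<-b\},$$
respectively, for absolute constants $0<b<a$. Let $f$ be the resulting map of the strip onto $U$. For $j\in\mathbb Z$, put
$$G_j=(j-2,j+2)\times(-a,a),\qquad E_j=[j-1,j+1]\times[-b,b],\qquad\delta_j=|f'(j)|.$$

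For $j\ne0$, let $P_j$ be the polynomial that Lemma 1(b) assigns to $v$ on $G_j$, and let $e_j=|v|_{f(G_j)}$. Set $P_0=0$ and $e_0=e$. Then $\|(e_j)\|_{\ell^p}\le Ce$. Using (S.2) for $j=0$, we have for all $j$
$$\|D^i(v-P_j)\|_{L^p(f(E_j))}\le C\delta_j^{\upsilon-i}e_j. \tag{S.3}$$
Now $\delta_j\asymp\delta_{j+1}$, and $f(E_j\cap E_{j+1})$ contains a disc of radius $c\delta_j$. By (S.1), the polynomial $Q_j=P_{j+1}-P_j$ therefore satisfies
$$\|D^iQ_j\|_{L^p(\mathbb D(f(j),C\delta_j))}\le C\delta_j^{\upsilon-i}(e_j+e_{j+1}). \tag{S.4}$$

By Lemma 2 on $G_j$, choose $\chi_j$ equal to 0 for $\xi\le j+1/4$ and 1 for $\xi\ge j+3/4$. Define
$$w=P_j+\chi_jQ_j\quad\text{on }V_j=f(\{j\le\xi\le j+1\}).$$
This function is smooth on $U$ and vanishes where $|\xi|\le1/4$. Every term of $D^\upsilon w$ contains a derivative of $\chi_j$. Hence Lemma 2 and (S.4) give $|w|_{V_j}\le C(e_j+e_{j+1})$.

Let $\theta$ be a fixed smooth function of $\eta$, transferred to $U$, that equals 1 for $\eta\ge b$ and 0 for $\eta\le-b$. Put
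$$g=w+\theta\,(v-w).$$
Then $g=v$ where $x<1/4$, and $g=0$ where $x>3/4$. On $V_j$, the derivatives of $\theta$ vanish outside $f(E_j)$ and satisfy $|D^i\theta|\le C\delta_j^{-i}$. On $V_j\cap f(E_j)$, the function $v-w=(v-P_j)-\chi_jQ_j$ is controlled by (S.3) and (S.4). Leibniz's rule now gives $|g|_{V_j}\le C(e_j+e_{j+1})$. Taking the $\ell^p$ norm over $j$ completes the proof. ∎

## S2. A Cover Adapted to the Domain and the Design

Isolated points are removable for functions with $D^\upsilon u\in L^p$. We may therefore fill in any hole that is a single point. The knots chosen below can be shifted slightly to avoid such points. We also use the fact that $D^\upsilon g=0$ almost everywhere on $\{g=0\}$. For disjoint $g_j$, it follows that $|\sum g_j|$ is the $\ell^p$ norm of the numbers $|g_j|$.

Put
$$t=\sigma(K+1)^{1/p}/L.$$
Say that $g\in W$ *lives on* $U$ if it vanishes almost everywhere on $\Omega\setminus U$. Call $U$ *light* if $\|g\|\le t|g|$ for every $g$ living on $U$, and *heavy* otherwise. Subsets of light sets are light. By the maximality of $K$ in (2.1),
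$$\text{there are no }K+1\text{ pairwise disjoint heavy sets.} \tag{S.5}$$

**Lemma 4.** *If the functions $g_i$ live on pairwise disjoint light sets, then*
$$\sum_i\|g_i\|^2\le7\sigma^2KL^{-2}\,\|(|g_i|)\|_{\ell^p}^2 .$$

*Proof.* By homogeneity, assume that $\|(|g_i|)\|_{\ell^p}\le L$. Only finitely many $g_i$ are nonzero on the design. Lightness gives $\|g_i\|/\sigma\le(K+1)^{1/p}|g_i|/L$. For $p<\infty$, the terms with $\|g_i\|>\sigma$ therefore contribute at most $\sigma^2\sum(\|g_i\|/\sigma)^p\le\sigma^2(K+1)$. For $p=\infty$ there are no such terms.

Collect the other functions into groups with $\sum\|g_i\|^2\in[\sigma^2,2\sigma^2]$, leaving a remainder below $\sigma^2$. The group sums are disjoint. At most $K$ of them have seminorm above $L(K+1)^{-1/p}$, by our normalization. At most $K$ have seminorm at or below this value, by the maximality of $K$. The total is at most $\sigma^2(K+1+4K+1)\le7\sigma^2K$. ∎

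### S2.1. Punctures

The domain $\Omega$ is conformally equivalent to one bounded by analytic curves. Let $\hat\Omega$ be its double, a compact Riemann surface of genus $h$. It has an anticonformal involution $\iota$ with fixed set $\Gamma$, and $\hat\Omega\setminus\Gamma$ has the two components $\Omega$ and $\iota\Omega$.

**Lemma 5.** *There is an $\iota$-invariant set $Z\subset\hat\Omega\setminus\Gamma$ with $4\le\#Z\le2K+4$, containing no design point, such that $\psi(\mathbb D/100)$ is light for every conformal map $\psi:\mathbb D\to\hat\Omega\setminus Z$.*

*Proof.* Let $Z_0$ consist of two points of $\Omega$ outside the design, together with their mirror images. Give $\hat\Omega\setminus Z_0$ its hyperbolic metric $\operatorname{dist}_0$, of curvature $-1$.

The radii of heavy balls are bounded below. Indeed, a heavy ball has a design point in its closure, and a function living on a small Euclidean disc of radius $\rho$ about a design point is bounded by $C\rho^{\upsilon-2/p}|g|$.

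Choose heavy open balls of radius at most 1 successively. Each is to be disjoint from its predecessors, with radius at most twice the infimum over the balls still available. By (S.5), the process stops after at most $K$ steps. In each chosen ball pick a point of $\Omega$ outside the design. Let $Z_1$ consist of these points and their mirror images, and put $Z=Z_0\cup Z_1$. Any heavy ball of radius $\rho\le1$ meets a chosen ball of radius at most $2\rho$. Its center is therefore within $5\rho$ of $Z_1$.

Given $\psi$, put $a=\min\{1,\operatorname{dist}_0(\psi(0),Z_1)\}$. Lift $\psi$ to the universal cover $\mathbb D$ of $\hat\Omega\setminus Z_0$, with the origin fixed. The lift is conformal and omits a point of modulus at most $a$. By Koebe's one-quarter and growth theorems, its modulus on $\mathbb D/100$ is below $0.041a$. So $\psi(\mathbb D/100)$ lies in the ball of radius $a/10$ about $\psi(0)$. That ball is light, since its center is farther than $a/2$ from $Z_1$. ∎

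From now on, $\mathcal M=\hat\Omega\setminus Z$ carries its own hyperbolic metric, with balls $B(x,\rho)$. The map $\iota$ is an isometry, and
$$\operatorname{area}(\mathcal M)=2\pi(2h-2+\#Z)\le C(K+h).$$
Let $\varrho(x)$ be the minimum of 1 and the injectivity radius at $x$. This function is 1-Lipschitz. By Lemma 5, every ball $B(x,\varrho(x)/200)$ is light. If $x\in\Gamma$, then $\iota$ acts on $B(x,\varrho(x))$ as the reflection in a diameter, so the part of this ball in $\Omega$ is a half-ball.

### S2.2. Patches

Let $\varepsilon=10^{-3}$. Choose a maximal family of points $x_i\in\Omega\setminus Z$ for which the balls $B(x_i,\varepsilon^3\varrho_i/3)$ are disjoint, where $\varrho_i=\varrho(x_i)$. The balls $B(x_i,\varepsilon^3\varrho_i)$ then cover $\Omega\setminus Z$. The *patches* are the connected open sets
$$A_i=B(x_i,2\varepsilon^3\varrho_i)\cap\Omega.$$

If $\operatorname{dist}(x_i,\Gamma)\ge\varepsilon^2\varrho_i$, let $U_i=B(x_i,\varepsilon^2\varrho_i)$. Otherwise let $U_i=B(x_i',\varepsilon\varrho_i)\cap\Omega$, where $x_i'$ is a nearest point of $\Gamma$. Each $U_i$ is light, and an area comparison shows that it meets at most $C$ others.

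Let $\phi_i:G\to U_i$ be the centered conformal parametrization, where $G$ is the unit disc or its upper half. Then
$$B(x_i,4\varepsilon^3\varrho_i)\cap\Omega\subset\phi_i(G/10).$$
Regard $\phi_i$ as a map into the plane, and apply Lemma 1 with $z_0=(0,1/2)$ and with $E$ the set of points at distance at least a small absolute constant from $\partial G$. This gives a center $y_i$, a scale $\delta_i$, and a set $\Xi_i$ of $\kappa$ points. For $u\in W$, let $P_i$ interpolate $u$ on $\Xi_i$.

**Lemma 6.** *There is a smooth partition of unity $\{\chi_i\}$ on $\Omega\setminus Z$, subordinate to the patches, with the following property. For every $u\in\mathcal F$, the function $w=\sum_i\chi_iP_i$ extends to an element of $W$, and*
$$|w|\le CL,\qquad\|u-w\|^2\le\sum_i\|u-P_i\|_{A_i}^2\le C\sigma^2K.$$

*Proof.* Apply Lemma 3 to $v=u-P_i$ on $\phi_i(G\cap\{1/10<|z|<e/10\})$. By Lemma 1(b), the bound in Lemma 3 is at most $C|u|_{U_i}$. Extend the result by $u-P_i$ inward and by zero outward. Since the flat side of a half-disc maps into $\Gamma$, this defines $g_i\in W$. It lives on $U_i$, equals $u-P_i$ on $A_i$, and satisfies $|g_i|\le C|u|_{U_i}$. Split the indices into at most $C$ classes, in each of which the $U_i$ are disjoint. Lemma 4 then gives the last inequality.

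Next suppose that $z\in A_i\cap A_j$. The set $B(z,\varepsilon^3\varrho(z))\cap\Omega$ lies in both $\phi_i(G/10)$ and $\phi_j(G/10)$. It is a ball cut by at most one geodesic, with its center on the retained side. So it contains the double of a ball $B'$ of radius $\varepsilon^3\varrho(z)/4$. In either chart, $B'$ is a disc of radius at least $c$ at distance at least $c$ from $\partial G$. Lemma 1(a) gives $\delta_i\asymp\delta_j$ and $|y_i-y_j|\le C\delta_i$. Comparing both polynomials with $u$ on $B'$ and using (S.1), we obtain
$$\|D^l(P_i-P_j)\|_{L^p(\mathbb D(y_i,C\delta_i))}\le C\delta_i^{\upsilon-l}(|u|_{U_i}+|u|_{U_j}). \tag{S.6}$$

By Lemma 2 in the chart $\phi_i$, choose $\tilde\chi_i$ equal to 1 on $B(x_i,\varepsilon^3\varrho_i)\cap\Omega$ and 0 outside $B(x_i,1.5\varepsilon^3\varrho_i)$. Put $\chi_i=\tilde\chi_i/\sum_j\tilde\chi_j$. The denominator is at least 1 and has boundedly many nonzero terms on $A_i$, all with comparable scales and centers. Hence
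$$|D^l\chi_i|\le C\delta_i^{-l}1_{\mathbb D(y_i,C\delta_i)},\qquad1\le l\le\upsilon.$$
On $A_i$ we have $w=P_i+\sum_j\chi_j(P_j-P_i)$. By (S.6), $|w|_{A_i}\le C\sum|u|_{U_j}$, the sum running over the patches that meet $A_i$. Thus $|w|\le CL$, and $w$ extends across the punctures. The remaining inequality follows from convexity. ∎

### S2.3. Tubes

There are infinitely many patches, but all except $O(K+h)$ of them lie along thin tubes. We use the collar theorem in the following form (Buser (1992, Chapter 4); Hummel (1997, Chapter IV)).

The cusps of $\mathcal M$, and its simple closed geodesics of length at most $2\operatorname{arcsinh}1$, have pairwise disjoint standard collars. There are at most $3h-3+2\#Z$ collars, and outside them the injectivity radius is at least $\operatorname{arcsinh}1$. Each collar is conformally a cylinder $I\times\mathbb T$, for an open interval $I$, on which the hyperbolic length element is comparable to $\varrho\,|dz|$.

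By area comparison, at most $C(K+h)$ patches meet the complement of the collars. For the same reason, at most $C$ patches meet any part of a collar whose first coordinate ranges over an interval of length one.

The involution permutes the collars. A collar that meets $\Gamma$ is therefore invariant. It is not a cusp, because $Z\cap\Gamma=\emptyset$. In suitable coordinates $\iota$ acts on it as $(x,y)\mapsto(x,-y)$ or as $(x,y)\mapsto(-x,y)$. Consequently, each nonempty intersection of a collar with $\Omega$ is a conformal image $\phi(I'\times\Lambda)$, with $I'$ an open interval. When $\Lambda=(0,\pi)$, both long sides lie on $\Gamma$. We call these sets *tubes*. They are disjoint, and there are at most $C(K+h)$ of them.

The *rings* of a tube are the sets $\phi([j,j+1]\times\Lambda)$, for integers $j$ with $[j-1,j+2]\subset I'$. The *core* is the part of $\Omega\setminus Z$ that lies in no ring. We have shown that
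$$\text{each ring meets at most }C\text{ patches, and the core meets at most }C(K+h). \tag{S.7}$$

## S3. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* In each tube, consider a finite run of consecutive rings that contains all design points lying in its rings. For a sub-run $T$, let $T^*$ be $T$ extended by one unit at each end. Call $T$ *good* if
$$\min_{P\in\mathbf P_{\upsilon-1}}\|u-P\|_T\le C_1t\,|u|_{T^*}\quad\text{for all }u\in W,$$
and *bad* otherwise. The constant $C_1$ is chosen below. Working from left to right, repeatedly remove the shortest bad initial run. Each removed run consists of a good run, possibly empty, followed by one ring. What remains at the end is good or empty.

We bound the number of removed runs. For a bad run $T$, choose $u$ with $\min_P\|u-P\|_T=1$ and $|u|_{T^*}<1/(C_1t)$. Let $P_-$ and $P_+$ be the polynomials that Lemma 1(b) assigns to $u$ on the two added end pieces. Apply Lemma 3 to $u-P_+$ on the right piece, and with the direction reversed to $u-P_-$ on the left piece. This produces a function $v_T$ on the tube such that
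$$v_T=\begin{cases}0&\text{to the left of }T^*,\\ u-P_-&\text{on }T,\\ P_+-P_-&\text{to the right of }T^*,\end{cases}$$
and whose seminorm over the tube is at most $C/(C_1t)$.

Keep every third removed run, so that their extensions have disjoint interiors. Among any $\kappa+1$ consecutive kept runs, the right-hand polynomials are linearly dependent. So some combination $g=\sum c_Tv_T$ with $\max|c_T|=1$ vanishes on both sides of this group. Extended by zero, it belongs to $W$.

On a run with $|c_T|=1$, all the other summands are polynomials, so $\|g\|\ge1$. On the other hand, $|g|\le C(\kappa+1)/(C_1t)$. Choose $C_1$ so that this bound is less than $1/t$. The stretch of tube occupied by each such group is then heavy. By (S.5) and the bound on the number of tubes, at most $C(K+h)$ runs are removed in all.

The design is now covered by the good runs and by the patches that meet the core or the last ring of a removed run. By (S.7), there are $N\le C(K+h)$ such sets. For $u\in\mathcal F$, the squared errors on the patches sum to at most $C\sigma^2K$, by Lemma 6. The extended good runs have bounded overlap. By Hölder's inequality, their squared errors sum to at most
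$$Ct^2\sum_T|u|_{T^*}^2\le Ct^2N^{1-2/p}L^2\le C\sigma^2(K+h).$$
Making the sets disjoint does not increase the errors. The rest of $\Omega$ forms one more cell, which contains no design point. ∎

*Proof of Proposition 2.* We first find an index set $\mathcal S$ with $\#\mathcal S\le C\sqrt{K(K+h)}$ such that
$$\text{every connected component of }\textstyle\bigcup_{i\notin\mathcal S}A_i\text{ is light.} \tag{S.8}$$

*Step 1: corridors.* In each tube that has rings, mark the first and the last ring. In a cusp, instead of a last ring, mark one lying beyond all design points. Between these two marks, proceed from left to right. Extend the open stretch following the latest mark one ring at a time. When the stretch first becomes heavy, mark the ring just added. The heavy stretches are disjoint, so by (S.5) this adds at most $K$ marks in all.

Call the open stretches between consecutive marks, together with the terminal stretches of the cusps, *corridors*. They are disjoint, connected and light, and there are at most $C(K+h)$ of them.

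*Step 2: separators.* A patch not contained in a corridor meets the core or a marked ring. Let $H$ be the intersection graph of these patches and the corridors. By (S.7), it has $N\le C(K+h)$ vertices. A corridor has at most $C$ neighbors, because each neighbor meets an adjacent marked ring. Each patch meets at most $C$ other patches. So every subgraph with $b$ vertices has at most $Cb$ edges.

An intersection graph of finitely many connected open planar sets is a string graph. Lee (2017) proved that in a string graph with $b'$ edges, one can delete $O(\sqrt{b'})$ vertices so that each remaining component has at most two thirds of the vertices.

Apply this theorem repeatedly to every component whose union is heavy. Single vertices are light, so the process ends. Consider the processed components whose size lies in $((2/3)^{l+1}N,(2/3)^lN]$. None contains another, so their vertex sets and their unions are pairwise disjoint. By (S.5), there are at most $\min\{K,(3/2)^{l+1}\}$ of them. The total number of deleted vertices is thus at most
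$$C\sum_{l\ge0}\min\{K,(3/2)^{l+1}\}\{(2/3)^lN\}^{1/2}\le C\sqrt{KN}.$$

Let $\mathcal S$ index the deleted patches and the neighbors in $H$ of the deleted corridors. A chain of intersecting patches with indices outside $\mathcal S$ stays either inside one deleted corridor or inside the union of one surviving component of $H$. Both kinds of set are light, which proves (S.8). Add one index if necessary, so that $\mathcal S$ is not empty.

*Step 3: knots.* Put $\Xi=\bigcup_{i\in\mathcal S}\Xi_i$. Let $u\in\mathcal F$ vanish on $\Xi$, so that $P_i=0$ for $i\in\mathcal S$. The function $w$ of Lemma 6 then splits as $\sum_Vw_V$ over the components $V$ in (S.8), where $w_V$ is the sum of $\chi_iP_i$ over the $i\notin\mathcal S$ with $A_i\subset V$.

Each $w_V$ is smooth on $\Omega\setminus Z$, equals $w$ on $V$, and vanishes on the rest of $\Omega\setminus Z$. So it extends to an element of $W$ living on $V$, and the numbers $|w_V|$ have $\ell^p$ norm at most $|w|\le CL$. Lemma 4 gives $\|w\|^2\le C\sigma^2K$. By Lemma 6, $\|u\|^2\le C\sigma^2K$. The general statement follows by scaling. ∎

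## S4. Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* Scale the $K$ functions in (2.1) to have norm $\sigma$. They are orthogonal on the design, and all their signed sums belong to $\mathcal F$. So (4.1) gives the lower bound.

For the upper bound we use least squares on a net, following the local entropy method of Le Cam and Birgé (1983). Let $N=\#\Xi$, and let $\delta=C\sigma\sqrt K$ be such that $\|v\|\le\delta|v|/L$ whenever $v$ vanishes on $\Xi$. Put $\eta^2=C_2(\delta^2+\sigma^2N)$, where $C_2>144$ is a large constant. Take a maximal $\eta$-separated subset $\mathcal N$ of $\mathcal F$ with respect to $\|\cdot\|$.

We claim that for $m\in\mathcal F$ and $\rho\ge\eta$, at most $(C\rho/\eta)^N$ elements of $\mathcal N$ lie within $\rho$ of $m$. Their differences from $m$ belong to the symmetric convex set
$$B=\{u:|u|\le2L,\ \|u\|\le\rho\}.$$
Put $\alpha=\eta/(2\rho)$. Apply the volume argument to the image of $B$ in $\mathbb R^\Xi$, modulo any lines it contains. Among more than $(C/\alpha)^N$ elements of $B$, it yields two, $u$ and $u'$, such that $u-u'=\alpha b$ on $\Xi$ for some $b\in B$. Then $u-u'-\alpha b$ vanishes on $\Xi$ and has seminorm at most $6L$. Hence $\|u-u'\|\le6\delta+\alpha\rho<\eta$, which proves the claim.

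Let $\hat m$ minimize the residual sum of squares over $\mathcal N$, and let $m_0\in\mathcal N$ be within $\eta$ of $m$. If $\|m'-m\|\ge j\eta$ with $j\ge2$, the probability that $m'$ fits at least as well as $m_0$ is
$$\Phi\Big(-\frac{\|m'-m\|^2-\|m_0-m\|^2}{2\sigma\|m'-m_0\|}\Big)\le\exp\Big\{-\frac{(j-1)^2\eta^2}{8\sigma^2}\Big\}.$$
For large enough $C_2$, it follows that
$$E\|\hat m-m\|^2\le4\eta^2+\eta^2\sum_{j\ge2}(j+1)^2\{C(j+1)\}^Ne^{-C_2(j-1)^2N/8}\le C\eta^2.$$
Finally, $\eta^2\le C\sigma^2\sqrt{K(K+h)}$ by Proposition 2. ∎

*Proof of Theorem 2.* In (a), the total variance is at most $\sigma^2\kappa\,\#\mathcal A$, and Proposition 1 bounds the squared bias.

In (b), the smoothing matrix is symmetric, has eigenvalues in $[0,1]$, and has rank at most $\#\Xi$. The total variance is therefore at most $\sigma^2\#\Xi$. For $m\in\mathcal F$, let $s$ be the least-energy spline that interpolates $m$ on $\Xi$. By (4.2), $|s|^2\le2L^2$. Since $m-s$ vanishes on $\Xi$, Proposition 2 gives $\|m-s\|^2\le C\sigma^2K$. Comparing the fit to noise-free data with $s$ in (2.2), we find that the squared bias is at most
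$$\|m-s\|^2+\lambda|s|^2\le C\sigma^2K.$$
The final assertion follows from the lower bound in Theorem 1. ∎

*Proof of Corollary 1.* The width $d_k$ does not involve $\sigma$, so we may choose $\sigma$ freely. For $k'\ge k$, take $\sigma^2=2d_k^2/k'$, and scale the functions in (2.1) to have norm $\sigma$. For any space $V$ of dimension at most $k$, the squared distance from $\sum\pm g_j$ to $V$, averaged over the signs, is at least $\sigma^2(K-k)$. Hence $\sigma^2(K-k)\le d_k^2$, which gives $K\le2k'$. Now apply Proposition 1 with $k'=k+h$, and Proposition 2 with $k'=k$. ∎
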